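# Two Domains Suffice for Causal Min-max Learning under Random Discrete Mechanism Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study min-max prediction when some mechanisms of a causal model may change arbitrarily at test time. Existing analyses start from a known graph or recover it under faithfulness. We show that two training domains can replace both. We assume that the mutable variables and their parents take finitely many values and are decodable from the observation, that the mutable mechanisms are bounded away from zero in training, and that the change between domains has a small random component. The graph, the mutable set and the decoding map are unknown, and the stable mechanisms are arbitrary.

Under these assumptions, two domains almost surely determine the entire family of test distributions. Any estimate of their likelihood ratio yields a predictor whose excess worst-case risk is linear in the estimation error and in the complexity of the predictor class, uniformly over the stable mechanisms. With $K$ configurations of the mutable variables and their parents, $E$ shifted domains and boundedly many mutable variables, the constant is exponential in $K/E$. We prove that this is unavoidable. For fully observed, positive, discrete models of bounded in-degree, we recover a description of the family from two domains with polynomial time and sample size, for any number of mutable variables.

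## 1 Introduction

A predictor is often deployed on populations that differ from those it was trained on. A causal model gives a precise account of such differences: some mechanisms are *stable*, while the *mutable* ones may be replaced. This defines a family $\mathcal P$ of test distributions, and the goal is a predictor with the smallest worst-case risk over $\mathcal P$.

Much is known once $\mathcal P$ is given. Invariant conditionals [3, 4], graph surgery [5] and stable blankets [6] are min-max optimal under suitable conditions. Zheng et al. [1, 2] showed that the worst case is attained by deterministic mechanisms, and used this to compare interventional predictors. They also set a more ambitious goal: to find the robust predictor when neither the graph nor the mutable set is specified.

Their route to this goal is causal discovery from several domains [7, 8], which has three costs. First, it assumes faithfulness, which does not give uniform consistency [9] and whose quantitative form often fails [10]. Second, it requires the causal variables to be observed. For continuous latent variables, known results need a number of domains that grows with the dimension [12, 13]. Third, the search is expensive, and finding an invariant set from two arbitrary domains is NP-hard [11].

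We show that $\mathcal P$ can be learned without learning the graph. The following example gives the idea.

**Example 1.** A classifier is trained to tell two hospitals apart from pairs of a scan and a diagnosis. Its scores fall into four groups, each of probability $1/4$ in the first hospital.

- Suppose the probabilities in the second hospital are $(0.10,0.40,0.17,0.33)$. The first two groups still have total mass $1/2$. This indicates a stable binary variable with a mutable child, so no test domain puts more than half of its mass on one group.
- Suppose instead they are $(0.12,0.18,0.28,0.42)$, the product of $(0.3,0.7)$ and $(0.4,0.6)$. This indicates two independent mutable variables, and a test domain may concentrate on one group.

If the change has a random component, such a coincidence has probability zero unless it holds in *every* domain. Thus every explanation of the two domains describes a family that contains the true one, and it is safe to select the most optimistic explanation. For discrete, decodable and random shifts with overlap (Assumptions 2.1–2.3), we prove the following.

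1. Two domains determine $\mathcal P$, for all stable mechanisms (Thm. 3.1).
2. Min-max learning reduces to estimating one likelihood ratio and minimizing a weighted empirical risk, with a finite-sample bound that is uniform over the stable mechanisms (Thm. 3.3).
3. The rate $N^{-1/2}$ in the sample size is optimal. For one mutable variable, so is the exponential trade-off between domains and samples (Thm. 4.1).

For fully observed, positive, discrete models of bounded in-degree, we also give a polynomial-time discovery procedure that allows any number of mutable variables (Thm. 3.6).

Several ideas have precedents. Meek [15] used polynomial identities to show that faithfulness is generic when all mechanisms are random. Garrabrant [16] studied how a generic distribution reveals a factorization of an unstructured set. Independent mechanism changes were used for discovery in [7, 27], and our noise model follows smoothed analysis [17]. Montagna and Locatello [14] identify a graph on observed variables from two auxiliary environments, when the structural functions are invariant and the noise laws change. The results of [13, 14] recover more than $\mathcal P$ in different models, and ours do not subsume them. Here the stable mechanisms may be chosen adversarially, and the graph need not be identifiable.

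## 2 Problem Setup & Basic Assumptions

We observe $Z=(X,Y)$ with $Y\in[0,1]$. Predictors take values in $[0,1]$.

**Assumption 2.1 (Causal Model).** Variables $V$ on standard Borel spaces are generated by Markov kernels along a DAG $G$, and $Z$ is a fixed measurable function of $V$. The kernels $q=(q_m)_{m\in M}$ of a nonempty mutable set $M$ may be replaced by arbitrary kernels with the same parents. All other kernels are fixed.

We write $P^q$ for the resulting law and $\mathcal P$ for the family of laws of $Z$. Our goal is to minimize

$$R(f):=\sup_q\ \mathbb E^q[(Y-f(X))^2]. \tag{1}$$

**Assumption 2.2 (Discrete, Decodable Shift).** Let $U=(U_1,\dots,U_p)$ list the mutable variables and their parents in topological order. Each has at least two values, their joint state space $\mathcal U$ has at most $K$ elements, and $|M|\le s\le\log_2K$. Moreover, $U$ is a function of $Z$.

This function is unknown. The other variables may be continuous, hidden, densely connected or deterministically related. In particular, a mutable mechanism may read a continuous variable through an unknown finite summary.

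The training domains are $P^e:=P^{q^e}$ for $e=0,\dots,E$. Two domains correspond to $E=1$. In each row of a conditional probability table, we call all entries but one *free*.

**Assumption 2.3 (Overlap and Random Change).** All entries of $q^0,\dots,q^E$ are at least $\beta>0$. The model and $q^0$ are fixed first. Then $q^1,\dots,q^E$ are drawn independently. Within each, every free entry has conditional density at most $1/\sigma$ given the other free entries.

For example, an adversary may choose the shift, after which each free entry receives independent uniform noise of width $\sigma$. This is our only genericity assumption.

**Notations.** We write $p^q$ for the law of $U$ under $P^q$, and abbreviate a superscript $q^e$ to $e$. Hats on $P^e$ and $\mathbb E^e$ denote empirical versions based on $N$ independent samples. The Rademacher complexity of a class $\mathcal F$ under $P^0$ is $\mathfrak R_N(\mathcal F)$. We set $B:=\beta^{-s}$.

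## 3 Methodology

In Sec. 3.1 we identify $\mathcal P$ from two population distributions. In Sec. 3.2 we turn this into a learning algorithm. In Sec. 3.3 we treat observed variables with many mutable mechanisms.

### 3.1 Identification of the Domain Family

The stable kernels cancel in the likelihood ratio:

$$\frac{dP^q}{dP^0}=r^q(U),\qquad r^q(u):=\prod_{m\in M}\frac{q_m(u_m\mid u_{pa(m)})}{q^0_m(u_m\mid u_{pa(m)})}\le B. \tag{2}$$

Let $\kappa_i$ be the conditional law of $U_i$ given $U_{<i}$ under $P^0$. The chain rule and (2) give

$$p^q(u)=\prod_{i\notin M}\kappa_i(u_i\mid u_{<i})\prod_{m\in M}q_m(u_m\mid u_{pa(m)}). \tag{3}$$

A *finite model* is any specification of the form (3), together with positive mutable mechanisms for the training domains. It has its own ordered variables, each with at least two values, and its own mutable set and parent sets. We mark its ingredients with a tilde.

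An *explanation* of $(P^0,P^1)$ is a finite model together with a function $\tilde U$ of $Z$ such that $\tilde r^1$ is injective, $dP^1/dP^0=\tilde r^1(\tilde U)$, and $\tilde U\sim\tilde p^0$ under $P^0$. Its *family* consists of the laws $\tilde r^{\tilde q}(\tilde U)\cdot P^0$ as $\tilde q$ varies. These notions depend only on the two laws of $Z$.

**Theorem 3.1 (Identification).** Suppose Assumptions 2.1 and 2.2 hold and $q^0$ is positive. For Lebesgue-almost every $q^1$, the true model is an explanation of $(P^0,P^1)$, and $\mathcal P$ is contained in the family of every explanation. Hence $\mathcal P$ is the smallest of these families.

*Proof Sketch.* The ratio takes distinct values on distinct configurations, so every explanation is a relabeling of $U$. An explanation asserts that certain conditional probabilities are unchanged or equal to each other. Each assertion is one of finitely many polynomial identities in $q$. If it holds at a generic point, it holds everywhere.

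Parent sets themselves need not be identifiable. If two mutable variables are joined by an edge and have no other parents, both orientations give the same family.

When the variables are observed, as in [1], the same reasoning applies without discreteness. For a DAG $G'$ to which $P^0$ is Markov and a set $M'$, let $\mathcal P(G',M')$ contain the laws $P\ll P^0$ that are Markov to $G'$ and share the kernels of $P^0$ outside $M'$.

**Proposition 3.2 (General State Spaces).** Suppose Assumption 2.1 holds with $Z=V$, and consider mechanisms that are absolutely continuous with respect to $q^0$. There is a $\bar q$ with the following property. For every $q$ and all but finitely many $t\in[0,1]$, the family $\mathcal P(G,M)$ is the smallest $\mathcal P(G',M')$ containing $P^{(1-t)q+t\bar q}$.

### 3.2 Learning with Min-max Guarantee

Let $\hat r$ be any estimate of $dP^1/dP^0$ with values in $[0,B]$, trained on separate data. The odds of a domain classifier are one choice. Its error is

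$$\tau:=\mathbb E^0|\hat r(Z)-r^1(U)|.$$

For a failure probability $\delta\in(0,1)$, set

$$\gamma:=\Big(\frac{\sigma\delta}{48sK^3}\Big)^{s},\qquad \xi:=\Big(\frac{\sigma\delta\,6^{-K/E}}{96sK}\Big)^{2s},\qquad \lambda:=\frac{66B^2K^2}{\xi}. \tag{4}$$

A *candidate* is a finite model with at most $K$ configurations, at most $s$ mutable variables, mutable training entries at least $\beta$, and values of $\tilde r^1$ at least $\gamma$ apart.

**Algorithm 1** Optimistic min-max learning

**INPUT:** $N$ samples per domain, $\hat r$, a class $\mathcal F$, and $K,s,\beta,\sigma,\delta$.

1. For each candidate $c$, let $\tilde U$ be the configuration whose value of $\tilde r^1$ is nearest to $\hat r(Z)$.
2. Define its misfit
$$\widehat{\mathrm{mis}}(c):=\frac{2B}{\gamma}\,\hat{\mathbb E}^0|\hat r(Z)-\tilde r^1(\tilde U)|+\max_{0\le e\le E}\|\hat P^e(\tilde U\in\cdot)-\tilde p^e\|_1 .$$
3. Define its worst-case risk $\hat R_c(f):=\max_{\tilde q}\hat{\mathbb E}^0[\tilde r^{\tilde q}(\tilde U)(Y-f(X))^2]$.
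4. Minimize $\hat R_c(f)+\lambda\,\widehat{\mathrm{mis}}(c)$ over $c$ and $f\in\mathcal F$, to within $1/N$.

**OUTPUT:** The minimizing predictor $\hat f$.

**Theorem 3.3 (Min-max Guarantee).** Suppose Assumptions 2.1–2.3 hold. With probability at least $1-\delta$ over the domains and the samples,

$$R(\hat f)\le\inf_{f\in\mathcal F}R(f)+C\Big(\tau+\mathfrak R_N(\mathcal F)+\sqrt{\frac{\log(2E/\delta)}{N}}\Big),\qquad C=\Big(\frac{K}{\beta\sigma\delta}\Big)^{O(s)}6^{2sK/E}.$$

The constant in $O(s)$ is absolute.

*Proof Sketch.* A polynomial that is small at a random point is likely to be small everywhere. So a candidate that nearly fits the training domains nearly contains all test domains, and cannot understate the worst-case risk by much. Conditional independence is a quadratic constraint, which would ordinarily cost a square root. We avoid this loss by using the deterministic worst cases of [1], whose likelihood ratios are either zero or at least one.

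The constant does not depend on the stable mechanisms, on the dimension of $X$, or on the smallest probability of a configuration. The algorithm does not need to know $\tau$.

**Remark 3.4.** The proof does not use that $U$ is exactly a function of $Z$. If $U$ can be decoded with error probability $\alpha$ under $P^0$, the likelihood ratio of $Z$ is within $2B\alpha$ of $r^1(U)$ in $L^1(P^0)$. This adds at most $2B\alpha$ to $\tau$.

For observed variables we can compete with all predictors, which include every subset predictor of [1].

**Corollary 3.5 (High Dimensions).** Suppose Assumptions 2.1–2.3 hold with $E=1$. Let $Z$ consist of $n$ variables with at most $a$ values each, among them $U_1,\dots,U_p$. Suppose that under $P^0$ some $b$ covariates make $Y$ conditionally independent of the others. For fixed $a,b,K,\beta,\sigma,\delta$, an algorithm with running time polynomial in $n$ and $N$ achieves

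$$R(\hat f)\le\inf_{f\ \mathrm{measurable}}R(f)+O\big(\sqrt{\log n/N}\big)$$

with probability at least $1-\delta$.

### 3.3 Local Causal Discovery without Faithfulness

When many mechanisms change, $K$ is exponentially large. For observed variables on a sparse graph, local tests avoid this cost.

**Theorem 3.6 (Many Mutable Variables).** Suppose Assumptions 2.1 and 2.3 hold with $E=1$. Let $Z=V$ consist of $n$ finite variables, each with at least two values and at most $d\ge1$ parents. Let all entries of the stable kernels be at least $\beta$. There is an algorithm with sample size and running time $(n/\beta\sigma\delta)^{O(d)}$ that, with probability at least $1-\delta$, returns $M$ and parent sets $\widehat{pa}(m)$ such that

$$\mathcal P=\Big\{P^0(v)\prod_{m\in M}\frac{q_m(v_m\mid v_{\widehat{pa}(m)})}{P^0(v_m\mid v_{\widehat{pa}(m)})}\ :\ q\text{ arbitrary}\Big\}.$$

*Proof Sketch.* We use the independence and invariance tests of [7, 19]. Without faithfulness, many of their outcomes are misleading. However, each test needed to describe $\mathcal P$ has a statistic that is either exactly zero or a nontrivial polynomial of degree at most two in one mutable mechanism. The random change gives the latter an inverse-polynomial margin.

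## 4 Lower Bounds

Here the excess risk of $f$ is $R(f)$ minus the infimum of $R$ over all predictors.

**Theorem 4.1 (Optimality).** The following hold for every learning algorithm, on models with $s=1$ that satisfy Assumptions 2.1 and 2.2.

1. Let $K$ be a large multiple of four, $E\le K/400$ and $N\le e^{K/(128E)}/(20E)$. There is a model on which the excess risk is at least $1/160$ with probability at least $2/5$. It satisfies Assumption 2.3 with $\beta=1/K$ and $\sigma=K^{-6}$, and $Z$ takes at most $3K$ values.
2. With $K=4$, $E=1$ and constant $\beta,\sigma$, some model has excess risk $\Omega(N^{-1/2})$ with probability at least $2/5$, even if the graph is known.
3. If the training domains are arbitrary rather than random, some model has excess risk at least $1/160$ with probability at least $1/2$. This holds even with infinite data, and even if the mutable mechanism changes in training.

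Consider the class in part 1, with constant accuracy and confidence. By Thms. 3.3 and 4.1, the optimal sample size per domain lies between $e^{cK/E}/\mathrm{poly}(K)$ and $e^{c'K/E}\,\mathrm{poly}(K)$, for absolute $c,c'>0$. Thus two domains suffice for learning, while a sample size polynomial in $K$ is possible exactly when $E=\Omega(K/\log K)$.

## 5 Conclusion and Discussion

Robust prediction needs the family of possible domains, which is a coarser object than the causal graph. For discrete, decodable shifts with overlap, one random change reveals this family, and it can be learned uniformly over the stable mechanisms.

**Limitations and Future Directions.** Our finite-sample results require the mutable variables and their parents to be finite-valued. For continuous ones we prove only Prop. 3.2. Parents of mutable variables that cannot be decoded even approximately are not covered. Thm. 3.6 describes $\mathcal P$ but does not optimize a predictor over it. Finally, Alg. 1 is polynomial-time only for fixed constants, and we have not evaluated it empirically.

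## A Appendix for Sec. 3.1: Identification of the Domain Family

### A.1 Test Polynomials

For $A'\subseteq A\subseteq\mathcal U$, define

$$g(q)=p^q(A')-p^q(A)\,\frac{p^0(A')}{p^0(A)}. \tag{5}$$

For disjoint $A_1,A_2\subseteq\mathcal U$ and subsets $A_j'\subseteq A_j$, define

$$g(q)=\frac{p^q(A_1')\,p^q(A_2)-p^q(A_2')\,p^q(A_1)}{\max\{p^0(A_1),p^0(A_2)\}}. \tag{6}$$

Set $g=0$ if the denominator vanishes. There are at most $3^K+5^K\le6^K$ such *test polynomials*, and they do not depend on $q^1,\dots,q^E$. By (3), each has total degree at most $2s$ in the free entries of $q$, and degree at most two in each entry.

A *prefix* is an assignment to the first few variables of a finite model. A model with at most $K$ configurations has at most $2K$ nonempty prefixes, and hence at most $2K$ free entries.

We also use the polynomials $r^q(u)-r^q(u')$ for $u\ne u'$. They have degree at most $s$, and

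$$\max_q|r^q(u)-r^q(u')|\ge1. \tag{7}$$

To see this, choose deterministic mechanisms that are consistent with $u$, so that $r^q(u)\ge1$. The configurations differ at some mutable variable $m$ or at one of its parents. If they agree on its parents, then $r^q(u')=0$. Otherwise we may let the row $u'_{pa(m)}$ select a value other than $u'_m$, and again $r^q(u')=0$.

### A.2 Proof for Thm. 3.1: Identification

For almost every $q^1$, all entries are positive and none of the nonzero polynomials above vanishes at $q^1$. Then $r^1$ is injective by (7), so the true model is an explanation.

Take any explanation. Since $\tilde r^1(\tilde U)=r^1(U)$ and both maps are injective, $\tilde U=\psi(U)$ almost surely, for a map $\psi$ that is injective on the support of $p^0$. Let $\mu^q$ be the law of $\psi(U)$ under $P^q$. Then $\mu^0=\tilde p^0$ and $\mu^1=\tilde p^1$. Write $ha$ for a prefix $h$ extended by the value $a$.

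Suppose the variable following $h$ is stable in the explanation. The polynomial (5) for $A=\psi^{-1}(h)$ and $A'=\psi^{-1}(ha)$ vanishes at $q^1$, hence identically. Thus $\mu^q(ha)=\mu^q(h)\tilde\kappa(a\mid h)$ for all $q$.

Suppose that variable is mutable, and $h\ne h'$ agree on its parents. The polynomial (6) for the preimages of $h,ha,h',h'a$ vanishes at $q^1$, hence identically. Thus the conditional law of this variable under $\mu^q$ depends only on its parents.

By the chain rule, $\mu^q=\tilde p^{\tilde q}$ for some $\tilde q$. On the support of $p^0$, injectivity gives

$$r^q(u)=\mu^q(\psi(u))/\mu^0(\psi(u))=\tilde r^{\tilde q}(\psi(u)).$$

So $P^q$ belongs to the family of the explanation. ∎

### A.3 Proof for Prop. 3.2: General State Spaces

For a law $r\cdot P^0$, write $r_A:=\mathbb E^0[r\mid V_A]$, and order the variables along $G'$. This law lies in $\mathcal P(G',M')$ if and only if, almost surely,

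$$r_{\le i}=r_{<i}\quad(i\notin M'),\qquad r_{\le i}\,r_{pa'(i)}=r_{<i}\,r_{\{i\}\cup pa'(i)}\quad(i\in M').$$

Along a segment of mechanisms, these identities are polynomial in $t$ of degree at most $2|M|$. Membership therefore holds for all $t$ or for finitely many.

Call $(G',M')$ *wrong* if its family does not contain $\mathcal P(G,M)$. There are finitely many wrong pairs, and each is avoided by some mechanism. Suppose one mechanism avoids the first $j$ wrong families and another avoids the next. Then all but finitely many points between them avoid all $j+1$. By induction, some $\bar q$ avoids every wrong family. So do all but finitely many points of any segment ending at $\bar q$. ∎

## B Appendix for Sec. 3.2: Learning with Min-max Guarantee

### B.1 Anti-concentration

The next lemma is an elementary relative of the Carbery–Wright inequality [18].

**Lemma B.1.** Let $w\in[0,1]^D$ be random, and let each coordinate have conditional density at most $1/\sigma$ given the others. Let $g$ have total degree at most $k$ and degree at most two in each variable. Write $\|g\|:=\max_{[0,1]^D}|g|$. For $\theta\in(0,1]$ and $\alpha:=\sigma\theta/(8D)$,

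$$\Pr\big(|g(w)|<\alpha^k\|g\|\big)\le k\theta .$$

*Proof.* We use induction on $k$; the case $k=0$ is immediate. If $\|\partial_ig\|\le\|g\|/(2D)$ for all $i$, then $|g|\ge\|g\|/2$ on the whole cube, and we are done.

Otherwise choose $i$ with $\|\partial_ig\|>\|g\|/(2D)$, and put $b:=\alpha^{k-1}\|g\|/(2D)$. By induction, $|\partial_ig(w)|<b$ has probability at most $(k-1)\theta$.

Now fix the other coordinates. Since $\partial_ig$ is affine in $w_i$, the set where $|\partial_ig|\ge b$ consists of at most two intervals. On each, the set where $|g|<\alpha^k\|g\|$ has length at most $2\alpha^k\|g\|/b=4D\alpha$. These sets have total probability at most $8D\alpha/\sigma=\theta$. ∎

**Lemma B.2.** With probability at least $1-2\delta/3$, the values of $r^1$ are at least $\gamma$ apart, and every test polynomial satisfies

$$\max_q|g(q)|\le\xi^{-1}\max_{1\le e\le E}|g(q^e)|. \tag{8}$$

*Proof.* For the first claim, apply Lemma B.1 to the fewer than $K^2$ polynomials in (7), with $k=s$, $D\le2K$ and $\theta=\delta/(3sK^2)$.

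For the second, take $k=2s$ and $\theta=\delta\,6^{-K/E}/(6s)$. By independence of the domains, a given polynomial violates (8) with probability at most $(2s\theta)^E\le6^{-K}\delta/3$. A union bound finishes the proof. ∎

### B.2 A Fitting Candidate Covers the Worst Case

For a candidate $c$ and a function $\tilde U$ of $Z$, let $R_c(f):=\max_{\tilde q}\mathbb E^0[\tilde r^{\tilde q}(\tilde U)(Y-f(X))^2]$.

**Lemma B.3.** On the event of Lemma B.2, let $c$, $\tilde U$ and $\eta$ satisfy

$$\frac{2B}{\gamma}\,\mathbb E^0|r^1(U)-\tilde r^1(\tilde U)|\le\eta,\qquad \max_{0\le e\le E}\|P^e(\tilde U\in\cdot)-\tilde p^e\|_1\le\eta .$$

Then $R(f)\le R_c(f)+\lambda\eta$ for every predictor $f$.

*Proof.* The risk is affine in each row of $q$, so its maximum is attained at deterministic mechanisms $J$. This is the finite case of [1, Thm. 3.5]. Since the loss lies in $[0,1]$, it suffices to find, for each such $J$, a $\tilde q$ with

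$$\mathbb E^0|r^J(U)-\tilde r^{\tilde q}(\tilde U)|\le\lambda\eta. \tag{9}$$

**(i) Matching configurations.** Let $\psi$ send each true configuration to the candidate configuration with the nearest ratio value. Define $\psi'$ likewise in the other direction. Call $u$ *matched* if $\psi'(\psi(u))=u$. The map $\psi$ is injective on matched configurations.

Let $\mathcal G$ be the event $|r^1(U)-\tilde r^1(\tilde U)|<\gamma/2$. Both sets of values are $\gamma$-separated, so on $\mathcal G$ we have $\tilde U=\psi(U)$ and $U$ is matched. Markov's inequality and (2) give

$$P^0(\mathcal G^c)\le\eta/B,\qquad P^q(\mathcal G^c)\le\eta\quad\text{for all }q.$$

Let $\mu^q$ be the law of $\psi(U)$ under $P^q$. Then $\mu^q\le B\mu^0$ and $\|\mu^e-\tilde p^e\|_1\le3\eta$.

**(ii) Extending the constraints to all domains.** Let $w^e(a\mid h)$ be the candidate's probability of the next value $a$ after the prefix $h$ in domain $e$. Since $\tilde p^e(ha)=\tilde p^e(h)w^e(a\mid h)$,

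$$|\mu^e(ha)-\mu^e(h)w^e(a\mid h)|\le3\eta. \tag{10}$$

Put $\Delta:=6B\eta/\xi$.

At a stable position, $w^e=\tilde\kappa$ for all $e$. By (10) with $e=0$, for every $q$,

$$\mu^q(h)\,|\mu^0(a\mid h)-\tilde\kappa(a\mid h)|\le3B\eta .$$

Together with (10), this bounds the polynomial (5) for the preimages of $h$ and $ha$ by $6B\eta$ at each $q^e$. By (8), it is bounded by $\Delta$ everywhere. Hence, for all $q$,

$$|\mu^q(ha)-\mu^q(h)\tilde\kappa(a\mid h)|\le2\Delta. \tag{11}$$

At a mutable position, let $h\ne h'$ agree on the parents, so that $w^e(a\mid h)=w^e(a\mid h')$. By (10),

$$|\mu^e(ha)\mu^e(h')-\mu^e(h'a)\mu^e(h)|\le3\eta\,(\mu^e(h)+\mu^e(h')).$$

So the corresponding polynomial (6) is bounded by $6B\eta$ at each $q^e$. By (8), for all $q$,

$$|\mu^q(ha)\mu^q(h')-\mu^q(h'a)\mu^q(h)|\le\Delta\max\{\mu^0(h),\mu^0(h')\}. \tag{12}$$

**(iii) A gap at deterministic mechanisms.** Write $\mu:=\mu^J$. We claim that every prefix satisfies

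$$\mu(h)>5K\Delta\quad\Longrightarrow\quad\mu^0(h)\le2BK\mu(h). \tag{13}$$

Extend $h$ to a full configuration $v$, one variable at a time. Suppose the next variable has $k\ge2$ values.

- If it is mutable, choose the value of largest $\mu$-mass. This retains at least a fraction $1/k$ of the $\mu$-mass and a fraction $\beta$ of the $\tilde p^0$-mass.
- If it is stable, choose the value of largest $\tilde\kappa$-probability. This retains at least a fraction $1/k$ of the $\tilde p^0$-mass. By (11), it retains the same fraction of the $\mu$-mass up to an additive loss of $2\Delta$.

Each later step divides an earlier additive loss by at least two. Therefore

$$\mu(v)\ge\mu(h)/K-4\Delta>\Delta\ge\eta,\qquad \tilde p^0(v)\ge\tilde p^0(h)/(BK).$$

Unmatched configurations have total $P^J$-mass at most $\eta$. So $\psi^{-1}(v)$ contains a matched $u$, necessarily unique, with $r^J(u)>0$. Because $J$ is deterministic, $r^J(u)\ge1$. It follows that

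$$\mu(h)\ge p^0(u)\ge\mu^0(v)-\eta\ge\tilde p^0(v)-4\eta\ge\frac{\mu^0(h)}{BK}-7\eta .$$

Since $7\eta\le5K\Delta<\mu(h)$, this proves (13).

**(iv) Constructing $\tilde q$.** For each mutable position and each value of its parents, choose a compatible prefix $h'$ of largest $\mu$-mass. Set $\tilde q(a\mid\text{parents}):=\mu(a\mid h')$, or choose it arbitrarily if $\mu(h')=0$.

Consider the residual $|\mu(ha)-\mu(h)\tilde q(a\mid\text{parents})|$ at a compatible prefix $h$. It is zero for $h=h'$, and it is always at most $\mu(h)$. If $\mu(h)>5K\Delta$, then (13) applies to both $h$ and $h'$. Dividing (12) by $\mu(h')$ then bounds the residual by $2BK\Delta$.

Together with (11), every one-step residual is at most $5BK\Delta$. Adding one variable increases the $\ell_1$ distance between the marginals of $\mu$ and $\tilde p^{\tilde q}$ by at most the sum of its residuals. There are at most $2K$ nonempty prefixes, so

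$$\|\mu-\tilde p^{\tilde q}\|_1\le10BK^2\Delta .$$

**(v) Comparing likelihood ratios.** The event $\mathcal G^c$ contributes at most $\eta$ to the left side of (9). For matched $u$ and $v=\psi(u)$,

$$p^0(u)|r^J(u)-\tilde r^{\tilde q}(v)|\le|p^J(u)-\mu(v)|+|\mu(v)-\tilde p^{\tilde q}(v)|+B|\tilde p^0(v)-p^0(u)|.$$

Summed over matched $u$, the three terms are at most $\eta$, $10BK^2\Delta$ and $3B\eta+\eta$. The total is at most $11BK^2\Delta=\lambda\eta$, which proves (9). ∎

### B.3 Proof for Thm. 3.3: Min-max Guarantee

Work on the event of Lemma B.2, and condition on the domains and on $\hat r$. Let $\omega$ be the largest error of the empirical distribution function of $\hat r(Z)$ over all training domains. Let

$$\nu:=\sup_{f\in\mathcal F,\ I\text{ an interval}}\big|(\hat{\mathbb E}^0-\mathbb E^0)[\mathbf 1\{\hat r(Z)\in I\}(Y-f(X))^2]\big| .$$

With probability at least $1-\delta/3$,

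$$\omega+\nu=O\Big(\mathfrak R_N(\mathcal F)+\sqrt{\log(2E/\delta)/N}\Big).$$

For $\omega$, this follows from the Dvoretzky–Kiefer–Wolfowitz tail bound $2e^{-2Nt^2}$ [20]. For $\nu$, write the product as $xy=((x+y)^2-x^2-y^2)/2$, and apply symmetrization, contraction and bounded differences [21].

In Alg. 1, $\tilde U$ partitions the range of $\hat r$ into at most $K$ intervals. Also, $|\hat r-\tilde r^1(\tilde U)|$ is a $1$-Lipschitz function of $\hat r\in[0,B]$. Put

$$\zeta:=\frac{2B}{\gamma}(\tau+B\omega)+2K\omega .$$

Then every candidate satisfies the hypotheses of Lemma B.3 with $\eta=\widehat{\mathrm{mis}}(c)+\zeta$. Moreover, $|\hat R_c(f)-R_c(f)|\le BK\nu$ for all $f\in\mathcal F$.

The true model $c^*$ is a candidate. Its decoder errs only if $|\hat r(Z)-r^1(U)|\ge\gamma/2$, which has $P^0$-probability at most $2\tau/\gamma$. Hence

$$\widehat{\mathrm{mis}}(c^*)\le3\zeta,\qquad R_{c^*}(f)\le R(f)+\zeta .$$

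Let $\hat c$ be the selected candidate. For any $f\in\mathcal F$,

$$\begin{aligned}
R(\hat f)&\le\hat R_{\hat c}(\hat f)+\lambda\,\widehat{\mathrm{mis}}(\hat c)+\lambda\zeta+BK\nu\\
&\le\hat R_{c^*}(f)+4\lambda\zeta+BK\nu+1/N\\
&\le R(f)+(4\lambda+1)\zeta+2BK\nu+1/N .
\end{aligned}$$

Substituting (4) gives the stated constant. ∎

### B.4 Proof for Cor. 3.5: High Dimensions

We estimate the ratio on half of the data by minimum distance, in the manner of [22]. Let $\mathcal H$ contain all tuples of coordinates with at most $K$ configurations. Then $\log|\mathcal H|=O(\log n)$ and $U\in\mathcal H$. Choose $H\in\mathcal H$ and a table $\rho$ with values in $[0,B]$ that minimize

$$\max_{H'\in\mathcal H,\ z,\ z'}\big|\rho(z)\hat P^0(H=z,H'=z')-\hat P^1(H=z,H'=z')\big| ,$$

and set $\hat r:=\rho(H)$.

By Hoeffding's inequality, with probability at least $1-\delta/2$ all these cell probabilities are accurate to $\omega'=O(\sqrt{\log n/N})$. The true ratio has criterion at most $2B\omega'$. So the population criterion of $\hat r$ is at most $4B\omega'$. Taking $H'=U$ and summing over cells gives $\tau\le4BK^2\omega'$.

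Let $\mathcal F$ contain all functions of at most $b+\log_2K$ covariates. The supremum defining $\mathfrak R_N(\mathcal F)$ is attained at $\{0,1\}$-valued functions, of which there are $n^{O(1)}$. Hence $\mathfrak R_N(\mathcal F)=O(\sqrt{\log n/N})$.

Let $X_T$ consist of the $b$ covariates in the hypothesis and the covariates in $U$. By (2), the law of $X$ given $(X_T,Y)$ is $P^0(\cdot\mid X_T)$ in every domain. By Jensen's inequality, replacing any $f$ with $\mathbb E^0[f(X)\mid X_T]\in\mathcal F$ does not increase its risk in any domain. Thm. 3.3 now gives the bound.

Finally, there are polynomially many choices of coordinates. For each, the data enter step 4 of Alg. 1 through a table of counts of bounded size. This is a semialgebraic optimization problem of bounded dimension and degree, which can be solved to accuracy $1/N$ in polynomial time [23]. ∎

## C Appendix for Sec. 3.3: Local Causal Discovery without Faithfulness

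### C.1 Proof for Thm. 3.6: Many Mutable Variables

For sets $T$ of size at most $d$ that exclude the tested variables, define

$$\begin{aligned}
\mathrm{Inv}(j,T)&:=\max_v|P^1(v_j,v_T)P^0(v_T)-P^0(v_j,v_T)P^1(v_T)|,\\
\mathrm{Ind}(i,j,T)&:=\max_v|P^1(v_i,v_j,v_T)P^1(v_T)-P^1(v_i,v_T)P^1(v_j,v_T)|.
\end{aligned}$$

**Margins.** Fix $m\in M$ and condition on the other mechanisms of domain $1$. Each expression inside an absolute value is then a polynomial of degree at most two in $q^1_m$, which has at most $\beta^{-(d+1)}$ free entries. In the following four cases, we evaluate it at the stated deterministic mechanism.

| Statistic | Mechanism of $V_m\in\{1,2\}$ | Values |
|---|---|---|
| (a) $\mathrm{Inv}(m,T)$ | $V_m=1$ | $v_m=2$ |
| (b) $\mathrm{Inv}(j,T)$, $j\in pa(m)$, $m\in T$ | $V_m=1$ iff $V_j=1$ | $v_j=2,\ v_m=1$ |
| (c) $\mathrm{Ind}(j,m,T)$, $j\in pa(m)$ | $V_m=1$ iff $V_j=1$ | $v_j=2,\ v_m=1$ |
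| (d) $\mathrm{Ind}(i,j,T)$, $i,j\in pa(m)$, $m\in T$ | $V_m=2$ iff $V_i=V_j=1$ | $v_i=v_j=v_m=1$ |

In each case the first product vanishes. Each factor of the second product is at least $\beta^{d+2}$. Indeed, its event contains an assignment to at most $d+2$ variables, each of which has conditional probability at least $\beta$ in topological order.

There are at most $Q:=(n+1)^{d+4}$ such cases. Apply Lemma B.1 with $k=2$ and $\theta=\delta/(4Q)$. With probability at least $1-\delta/2$, all statistics of types (a)–(d) are at least

$$t:=\beta^{2d+4}\big(\sigma\theta\beta^{d+1}/8\big)^2 .$$

With $(n/\beta\sigma\delta)^{O(d)}$ samples, all statistics are estimated with error less than $t/2$, with probability at least $1-\delta/2$. Say that a test *passes* if its estimate is below $t/2$. Tests with statistic zero pass, and tests of types (a)–(d) fail. We assume nothing about the others.

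**Detect $M$.** A variable $j$ is stable if and only if $\mathrm{Inv}(j,T)$ passes for some $T$. This follows from (a) and the choice $T=pa(j)$.

**Detect edges into $M$.** Call $j$ *linked* to $m\in M$ if no $\mathrm{Ind}(j,m,T)$ passes. Parents of $m$ are linked by (c). Nonadjacent variables are not linked, since the parents of the later one separate them. So two mutable variables are linked exactly when they are adjacent.

A stable $j$ is a parent of $m$ if and only if it is linked to $m$ and no $\mathrm{Inv}(j,T)$ with $m\in T$ passes. Parents satisfy this by (b), and stable children violate it at $T=pa(j)$.

Let $G^-$ be $G$ with all edges into stable variables deleted. We have found its skeleton and the directions of all edges leaving stable variables.

**Detect colliders.** Consider a triple $i-m-j$ in $G^-$ with $m,j\in M$ and $i,j$ nonadjacent in $G^-$. If it is a collider, then no $\mathrm{Ind}(i,j,T)$ with $m\in T$ passes, by (d). If it is not a collider, some such test passes:

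- If $i$ is stable, then $i\to m\to j$, and we take $T=pa(j)$.
- If $i$ is mutable, then $i,j$ are nonadjacent in $G$. The parents of the later one d-separate them, and so must contain $m$.

All other triples are already oriented. Thus all v-structures of $G^-$ are known.

**Output.** The algorithm of Dor and Tarsi [24] finds, in polynomial time, an acyclic orientation with the prescribed directed edges and exactly the prescribed v-structures, whenever one exists. We return its parent sets.

By Chickering [25], two DAGs with the same skeleton and v-structures are connected by reversals of covered edges, using only edges on which they differ. Here $m\to m'$ is covered if $pa(m')=pa(m)\cup\{m\}$.

In our case these edges join mutable variables, so they are also covered in the full graph, and reversing them preserves its acyclicity. Before and after a reversal, the two mechanisms range over all kernels for $(V_m,V_{m'})$ given their common parents. So $\mathcal P$ is unchanged, and it has the stated form. ∎

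## D Appendix for Sec. 4: Lower Bounds

### D.1 Two Kinds of Models

Let $K=4L$. The label $Y$ is uniform on $\{0,1\}$, and the covariate $X_1$ takes values $(i,b)\in[L]\times\{\pm1\}$. A stable covariate $X_2$ equals $Y$ unless it is erased. Erasure occurs only for $i=1$, with the following probabilities.

| | $Y=0$ | $Y=1$ |
|---|---|---|
| $X_1=(1,+)$ | $1$ | $\theta$ |
| $X_1=(1,-)$ | $\theta$ | $1$ |

In the *free model*, $X_1$ is mutable with parent $Y$.

In the *planted model* indexed by $v\in\{\pm1\}^L$, there is an independent, stable, uniform sign $W$. A mutable $I\in[L]$ has parents $(Y,W)$, and $X_1=(I,v_IW)$.

Both models satisfy Assumption 2.2 with $s=1$. We take $q^0$ uniform, so they share $P^0$.

For a predictor $f$, let $t_\pm$ be its value at $X_1=(1,\pm)$ with $X_2$ erased, and put $t:=(t_++1-t_-)/2$. By convexity,

$$\begin{aligned}
R_{\rm free}(f)&\ge\tfrac12\max\{t_+^2,\theta t_-^2\}+\tfrac12\max\{\theta(1-t_+)^2,(1-t_-)^2\}\ge\max\{t^2,\theta(1-t)^2\},\\
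R_{\rm planted}(f)&\ge\tfrac14\big[t_+^2+\theta t_-^2+\theta(1-t_+)^2+(1-t_-)^2\big]\ge\tfrac12\big[t^2+\theta(1-t)^2\big].
\end{aligned}$$

Equality holds when $t_+=1-t_-$ and $f$ returns $X_2$ whenever it is not erased.

For $\theta=1/4$, the optimal risks are $1/9$ at $t=1/3$ and $1/10$ at $t=1/5$, respectively. Consequently:

- if $t<0.3$, the excess risk is at least $1/160$ in the free model;
- if $t\ge0.3$, the excess risk is at least $1/160$ in every planted model.

### D.2 Proof for Thm. 4.1: Optimality

**Part 1.** Take $\theta=1/4$. Independently for each $e\ge1$ and each $y$, set

$$P^e(X_1=(i,b)\mid y)=\frac1{2L}+L^{-4}(z_i+bz'_i).$$

Here $z$ is standard Gaussian on $\mathbf 1^\perp$. The independent vector $z'$ is standard Gaussian on $\mathbb R^L$ in the free model, and on $v^\perp$ in the planted model. The latter constraint keeps $W$ uniform given $Y$.

We first enforce Assumption 2.3. In either model, each row of the mutable table is uniform plus $L^{-4}g$ or $2L^{-4}g$. The vectors $g$ are independent isotropic Gaussians of variance two on the zero-sum subspace. Condition on all their free coordinates lying in $[-L,L]$. This event has probability $1-o(1)$ as $L\to\infty$.

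All entries are then at least $1/K$. On this box the log-density of $g$ is $2L^2$-Lipschitz in each coordinate, so its conditional densities are at most $6L^2$. Those of the entries are therefore at most $6L^6\le K^6$.

We now compare the free model with the uniform mixture of the planted models. We may use the unconditioned Gaussians at a cost of $o(1)$ in total variation. Let $\epsilon:=e^{-L/(32E)}$, and give $z'$ variance $\epsilon^2$ rather than zero in the direction $v$. Under the natural coupling, each domain changes by at most $\epsilon$ in expected total variation. The law of the data thus changes by at most $NE\epsilon+o(1)\le1/20+o(1)$.

It remains to compare the laws of the $2E$ vectors $z'$. We use the second-moment calculation for spiked covariances, as in [26]. Let $\Lambda_v$ be the likelihood ratio of one perturbed vector against the standard Gaussian. With $\varrho:=\langle v,v'\rangle/L$, Gaussian integration gives

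$$\mathbb E[\Lambda_v\Lambda_{v'}]=\big(1-(1-\epsilon^2)^2\varrho^2\big)^{-1/2}.$$

For independent uniform $v,v'$, the variable $\varrho$ is an average of $L$ random signs. Therefore

$$\begin{aligned}
1+\chi^2&=\mathbb E\big(1-(1-\epsilon^2)^2\varrho^2\big)^{-E}\\
&\le\mathbb E\,e^{2E\varrho^2}+\epsilon^{-2E}\Pr(|\varrho|>1/2)\\
&\le(1-4E/L)^{-1/2}+2e^{-L/16}.
\end{aligned}$$

Since $E\le L/100$, we obtain $\chi^2\le0.021+o(1)$. For large $L$, the two laws of the data are within $1/5$ in total variation. So either $t<0.3$ has probability at least $2/5$ in the free model, or $t\ge0.3$ has probability at least $2/5$ in some planted model. Sec. D.1 gives the claim.

**Part 2.** Use the free model with $L=1$, and draw the free entries of $q^1$ independently and uniformly from $[1/4,3/4]$. The convex function $\max\{t^2,\theta(1-t)^2\}$ has its minimum at $t_\theta=\sqrt\theta/(1+\sqrt\theta)$. For $\theta\in[1/4,1/2]$, its one-sided slopes there are bounded away from zero. So the excess risk is $\Omega(|t-t_\theta|)$.

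Compare $\theta=1/4$ with $\theta'=1/4+c/\sqrt N$. The Kullback–Leibler divergence between the laws of the data is $O(c^2)$, while $|t_\theta-t_{\theta'}|=\Omega(c/\sqrt N)$. For a small constant $c$, the total variation distance is at most $1/5$. In one of the two models, $t$ therefore misses the optimum by at least $|t_\theta-t_{\theta'}|/2$ with probability at least $2/5$.

**Part 3.** Take $L\ge2$ and $\theta=1/4$. Every domain of a planted model is also a domain of the free model. Choose distinct positive training domains from a planted model. The data then have the same law under both models, and one of the events $t<0.3$ and $t\ge0.3$ has probability at least $1/2$. ∎
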